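# Distilling Thompson Sampling without Realizability: Near-Optimal Exploration via a Concave Imitation Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling can be deployed cheaply by training a small student policy to imitate it offline. Existing guarantees charge the student's approximation error in every round, so they give linear regret whenever the student is too small to reproduce its teacher. We remove this term. We first show that maximum likelihood imitation can incur regret $\Omega(T/\log T)$ with two actions and two features. We then raise the log loss to a power slightly below one. If rewards are linear in the student's last-layer features, local optimality for this loss forces the student to inherit both the regret and the exploration of its teacher, however poor the fit. As a result, a softmax policy with $d$ parameters, retrained $\lceil\log_2\log_2T\rceil$ times, has Bayes regret $\tilde O(\sqrt{dT})$ under every prior on the unit ball. This is minimax optimal up to logarithms. The guarantee extends to Gaussian processes, learned features and worst-case regret, and the student can be trained in polynomial time from simulated teacher actions.

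## 1 Introduction

Thompson sampling requires a posterior draw and an optimization for every decision. Namkoong, Daulton and Bakshy [10] proposed moving both steps offline. A server maintains the Thompson sampling policy (the *teacher*) and periodically fits an explicit policy (the *student*) to its simulated actions. Only the student interacts with users, and its observations update the posterior. The method has been deployed in large video upload systems.

Their analysis bounds Bayes regret by a Thompson sampling term plus a multiple of $\sum_t\sqrt{\mathrm{KL}_t}$, where $\mathrm{KL}_t$ is the imitation error in round $t$. To make this sum small, they assume that the student class contains the teacher. This assumption works against the purpose of distillation. Even with $d$-dimensional linear rewards, the teacher depends on a whole posterior distribution, whereas a good decision rule needs only $d$ numbers.

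We ask whether a student that can represent the rewards, but cannot represent the teacher, can still explore as well as the teacher does. With the usual training objective, it cannot.

**Example 1 (Many safe actions).** There are $K$ actions with scalar features $+1,-1,0,\dots,0$. The mean reward is $\theta$ times the feature, where $\theta=\pm\frac12$ with equal probability. Thompson sampling plays each of the first two actions with probability $\frac12$ and learns $\theta$ quickly. Among softmax policies in the feature, the maximum likelihood fit is uniform. It earns the same expected reward as the teacher, but needs about $K/2$ rounds to make one informative observation. $\diamond$

**Methodology.** We replace the log loss $-\log\pi(a\mid s)$ with

$$\big(1-\log\pi(a\mid s)\big)^{1-\delta},\qquad \delta=\frac1{2\log(KT)}.$$

Since $\delta$ is small, the gradient is a mildly reweighted likelihood score. When it vanishes, the student's regret is within a constant factor of the teacher's. Since $\delta$ is positive, the Hessian contains a negative term built from the teacher's features. At a local minimum, the student's own feature covariance must offset that term, which forces the student to explore where the teacher does. In Example 1 with $K=T$ large, the uniform policy becomes a local maximum.

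**Theoretical contributions.**

1. Maximum likelihood imitation can have Bayes regret $\Omega(T/\log T)$ when $d=K=2$, for every batch schedule and ridge penalty (Proposition 1).
2. Under the concave loss, regret and exploration transfer from an arbitrary teacher to a stationary student. No measure of fit between the two policies appears in the guarantee (Theorem 1).
3. With a Thompson sampling teacher, Bayes regret is $\tilde O(\sqrt{dT})$ using $\lceil\log_2\log_2T\rceil$ batches. For every fixed number of batches, the exponent of $T$ is optimal. For Gaussian processes, the information gain replaces $d$ (Theorem 2 and Corollary 1).
4. The transfer also gives guarantees uniformly over $\theta$. In particular, one $d$-parameter softmax policy per batch suffices for near-minimax worst-case regret (Theorem 3).
5. Each student can be trained in polynomial time from $\tilde O(dT)$ contexts, without rewards (Theorem 4).

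## 2 Related work

Our starting point is [10]. Later analyses of imitating exploration algorithms also assume approximate realizability of the teacher or retain an approximation term proportional to the horizon; see Lin et al. [7] and Poddar et al. [15]. Phan et al. [13] show that a small constant error in the posterior can cause linear regret. Rohatgi et al. [16] study misspecified imitation, with guarantees relative to the best approximation error in the class.

It is classical that matching feature expectations matches linear rewards [2, 22]. Nachum and Yang [9] and Moulin et al. [8] use related ideas to dispense with expert realizability. Our first-order argument is a multiplicative form of this observation. These results concern the reward that the student earns, while we must also control the information it collects.

Zimmert and Lattimore [23] analyze sequential algorithms that match the mean action of Thompson sampling. They require a sampling scheme with a stability property, which the designer must supply. We obtain exploration from the training loss, and allow very few batches. Our second-order argument can be read as a one-sided substitute for the information matrix equality, whose failure under misspecification was studied by White [21].

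Near-minimax regret with $O(\log\log T)$ batches is known for linear contextual bandits. Ruan et al. [17] attain it using exploration policies with $O(d^3\log d)$ parameters. The inverse-gap policies of Simchi-Levi and Xu [19] need only $O(d)$ parameters, with regret bound $\tilde O(\sqrt{KdT})$. To our knowledge, no previous result combines $d$-parameter policies, polylogarithmically many batches, and regret $\tilde O(\sqrt{dT})$ with polylogarithmic dependence on $K$. Takeno and Iwazaki [20] remove the initialization phase from the analysis of parallel Gaussian process Thompson sampling with inflated variance. They do not consider contexts or distillation.

## 3 Distillation with a concave loss

There are $K\ge2$ actions and $T\ge16$ rounds. In round $t$, the agent observes an i.i.d. context $S_t\sim\mathbb P_S$, chooses $A_t$, and receives

$$R_t=f_\theta(S_t,A_t)+\xi_t .$$

The noise variables are i.i.d., centered and $1$-sub-Gaussian. The parameter, contexts, noise and algorithmic random seeds are mutually independent. Throughout,

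$$\iota=\log(KT),\qquad \varepsilon=1/T,\qquad \delta=1/(2\iota).$$

We write $\lesssim$ for inequality up to a numerical constant, and $\tilde O$ hides powers of $\iota$.

The rounds form batches of predetermined sizes $n_1,\dots,n_M$, with $T_k=n_1+\dots+n_k$ and $T_M=T$. A single policy $\pi_k$ is used in batch $k$. Let $\mathbb E_\pi$ denote expectation over $S\sim\mathbb P_S$ and $A\sim\pi(\cdot\mid S)$, and define

$$\Delta_f(\pi)=\mathbb E_\pi\Big[\max_af(S,a)-f(S,A)\Big],\qquad
\mathrm{Regret}(T,\theta)=\sum_{k=1}^Mn_k\,\mathbb E[\Delta_{f_\theta}(\pi_k)\mid\theta].$$

Averaging over the prior on $\theta$ gives $\mathrm{BayesRegret}(T)$.

Let $\mathcal F_k$ contain the observations before batch $k$ and the randomness used to train $\pi_1,\dots,\pi_k$. Training randomness does not change the posterior. Let $a^\star(s)$ maximize $f_\theta(s,\cdot)$, with ties broken by a fixed rule. The Thompson sampling teacher is

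$$\bar\pi_k(a\mid s)=\mathbb P(a^\star(s)=a\mid\mathcal F_k).\tag{1}$$

The student has last-layer features $\phi(s,a)$ in the unit ball of a separable Hilbert space. Changing its last-layer weights by $v$ changes $\pi$ to

$$\pi^v(a\mid s)\propto\pi(a\mid s)\,e^{\langle v,\phi(s,a)\rangle}.$$

The smallest such student is the log-linear policy $\pi_w\propto e^{\langle w,\phi\rangle}$. We write $\Sigma_\pi=\mathbb E_\pi[\phi\phi^\top]$, $\Delta_v=\Delta_{\langle v,\phi\rangle}$, and $\|x\|_Q^2=\langle x,Qx\rangle$.

Given a teacher $\bar\pi$, our imitation objective is

$$J(\pi)=\frac1{1-\delta}\,\mathbb E_{\bar\pi}\big[z_\pi^{1-\delta}\big],\qquad z_\pi(s,a)=1-\log\pi(a\mid s).\tag{2}$$

This objective is not convex in the weights, but approximate local optimality will suffice.

**Definition 1.** A policy $\pi$ is *stationary* for $\bar\pi$ if $J(\pi)\le J(\text{uniform})$, $\sup z_\pi\le(KT)^2$, and for every $v$,

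$$\left|\frac{d}{dt}J(\pi^{tv})\Big|_{t=0}\right|\le\varepsilon\|v\|,\qquad
\frac{d^2}{dt^2}J(\pi^{tv})\Big|_{t=0}\ge-\varepsilon\|v\|^2 .$$

**Algorithm 1 (Concave distillation).** For $k=1,\dots,M$:

1. Offline, form the teacher $\bar\pi_k$ from the observations collected so far.
2. Offline, train a student $\pi_k$ that is stationary for $\bar\pi_k$.
3. Deploy $\pi_k$ for $n_k$ rounds.

Section 6 implements Step 2 from finitely many samples.

## 4 Failure of maximum likelihood

We first examine the original loss. Consider the log-linear student that, in each batch, minimizes

$$\mathbb E_{\bar\pi_k}[-\log\pi_w(A\mid S)]+\tfrac\lambda2\|w\|^2\tag{3}$$

for the teacher (1). Any policy may be deployed when no minimizer exists. For $\lambda=0$, this is the idealized algorithm of [10].

**Proposition 1.** *Fix any $\lambda\ge0$ and any batch schedule. There are two-point priors with $f_\theta=\langle\theta,\phi\rangle$ and $\|\theta\|\le1$ for which the student (3) satisfies the following.*

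*(a) With $d=1$, $\mathrm{BayesRegret}(T)\ge\frac14\min(T,\lfloor K/4\rfloor)$, even if the student is mixed with uniform exploration.*

*(b) With $d=K=2$, $\mathrm{BayesRegret}(T)\gtrsim T/\log T$.*

See Appendix A for the proof. In both instances the reward model is correct, and the student class contains policies arbitrarily close to optimal.

## 5 Concave imitation controls regret

### 5.1 Transfer of regret and exploration

The following definition records what a student must inherit from its teacher.

**Definition 2.** For $c\ge1$, a policy $\pi$ is *$c$-faithful* to $\bar\pi$ if there is a function $z(s,a)\ge1$ such that

$$\Delta_v(\pi)\le c\,\big(\Delta_v(\bar\pi)+\varepsilon\|v\|\big)\quad\text{for all }v,\tag{F1}$$

$$\mathbb E_{\bar\pi}[\phi\phi^\top/z]\preceq c\,\iota\,(\Sigma_\pi+\varepsilon I),\tag{F2}$$

$$\mathbb E_{\bar\pi}[\min(z,T)]\le c\,\iota.\tag{F3}$$

We say *faithful* when $c$ is a fixed numerical constant.

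Condition (F1) compares regret under all linear rewards simultaneously. Condition (F2) compares the student's information with that of a teacher who retains each observation with probability $1/z$. Condition (F3) limits this thinning.

**Theorem 1.** *For every context distribution and every teacher $\bar\pi$, any policy that is stationary for $\bar\pi$ is $11$-faithful to $\bar\pi$.*

See Appendix B for the proof.

The weight $z$ cannot be dropped. Let $d=1$ and $p=T^{-1/2}$. With probability $1-p$, the available features are $\{0,-\sqrt p\}$ and the teacher plays $0$. Otherwise they are $\{0,-1\}$ and it plays $-1$. Then $\Delta_1(\bar\pi)=\Sigma_{\bar\pi}=p$. A log-linear student satisfying (F1) plays $-\sqrt p$ with probability $O(\sqrt p)$. For large $T$, this forces $w\ge p^{-1/2}$, and therefore $\Sigma_\pi+\varepsilon\lesssim T^{-1/4}\Sigma_{\bar\pi}$.

The weighted comparison suffices because regret depends on the first moment of confidence widths. Let $D\ge1$ bound the effective dimension $\operatorname{tr}[\Sigma(\Sigma+\varepsilon I)^{-1}]$, where $\Sigma$ is the second moment of $\phi$ under any distribution on context-action pairs. In $\mathbb R^d$ we may take $D=d$.

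**Lemma 1.** *If $\pi$ is faithful to $\bar\pi$, then for $1\le n\le T$,*

$$\mathbb E_{\bar\pi}\|\phi\|_{(I+n\Sigma_\pi)^{-1}}\lesssim\iota\sqrt{D/n}.\tag{4}$$

*In $\mathbb R^d$, for every $0\preceq Q\preceq I$ we also have*

$$\mathbb E_{\bar\pi}\|\phi\|_Q\lesssim\iota\sqrt{\operatorname{tr}(Q\Sigma_\pi)+d\varepsilon}.\tag{5}$$

### 5.2 Bayes regret for linear models and Gaussian processes

The features may be relearned between batches. Let $\phi_k$ be the $\mathcal F_k$-measurable features of $\pi_k$, and let the constant $D$ bound all their effective dimensions.

**Assumption A.** One of the following holds.

(a) The prior is arbitrary and $|f_\theta|\le1$. For each $k$ there is a vector $v_k$, depending measurably on $\theta$ and $\mathcal F_k$, such that almost surely $\|v_k\|\le1$ and $\sup|f_\theta-\langle v_k,\phi_k\rangle|\le\eta$.

(b) The features are fixed, $f_\theta$ is a centered Gaussian process with kernel $\langle\phi(x),\phi(x')\rangle$, and the noise is $N(0,1)$. In this case, set $\eta=0$.

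The parameter $\eta$ measures how well the features represent *rewards*. It is zero in every linear model with $\|\theta\|\le1$, whatever the prior.

**Theorem 2.** *Let Assumption A hold. Suppose that each $\pi_k$ is faithful to the teacher (1) with probability at least $1-\varepsilon$. For every batch schedule,*

$$\mathrm{BayesRegret}(T)\lesssim\sqrt\iota\,n_1+\iota^2\sqrt D\sum_{k=2}^M\frac{n_k}{\sqrt{T_{k-1}}}+\eta\,\iota\sqrt D\,T.$$

See Appendix C for the proof. Given $\mathcal F_k$, the true optimal action has the teacher's distribution, as in Russo and Van Roy [18]. By Lemma 1, every student therefore collects information about the true optimal action. The proof pools this information across batches.

**Corollary 1.** *Under the conditions of Theorem 2 with $\eta=0$:*

*(a) Batches of constant size $B$ give Bayes regret $\tilde O(B+\sqrt{DT})$.*

*(b) For each $M$, a schedule with at most $M$ batches gives Bayes regret $\tilde O\big(M\sqrt D\,T^{1/(2-2^{1-M})}\big)$.*

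*(c) A schedule with at most $\lceil\log_2\log_2T\rceil$ batches gives Bayes regret $\tilde O(\sqrt{DT})$.*

*For Gaussian processes, we may take $D=1+4\gamma_T$, where $\gamma_T=\sup_{x_1,\dots,x_T}\frac12\log\det\big(I+\sum_t\phi(x_t)\phi(x_t)^\top\big)$.*

Multi-armed bandits are a special case. Hence no algorithm can improve the worst-case rate $\sqrt{dT}$ [4], or the exponent of $T$ in part (b) [6, 12]. In particular, the same student class that has regret $\Omega(T/\log T)$ in Proposition 1(b) has regret $\tilde O(\sqrt T)$ under the concave loss.

A teacher is faithful to itself, with $z=1$. For finite action sets, the corollary thus also confirms the conjecture in [10] that batch Thompson sampling needs no special initialization.

### 5.3 Guarantees uniformly over the parameter

Namkoong et al. ask whether problem structure can prevent imitation errors from compounding uniformly over $\theta$. Under the concave loss, linear structure does so. Fix features in $\mathbb R^d$ and let $f_\theta=\langle\theta,\phi\rangle$ with $\|\theta\|\le1$. We consider two teachers.

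**Inflated Thompson sampling [3].** Let $\bar V_k=I+\sum_{t\le T_{k-1}}\phi(S_t,A_t)\phi(S_t,A_t)^\top$, and let $\bar\theta_k$ be the corresponding ridge estimate. The teacher acts greedily for a draw from $N(\bar\theta_k,b^2\bar V_k^{-1})$, where $b=1+\sqrt{2\log T+d\log(1+T)}$.

**Weighted elimination.** Let $V_j$ and $\hat\theta_j$ be the ridge matrix and estimate from batch $j$ alone. Set $\beta=1+\sqrt{2\log(2KT^2)}$ and $L=\log(eK)$. Before batch $k$, assign to each $(s,a)$ the shortest of the intervals

$$[-\beta,\beta]\qquad\text{and}\qquad\langle\hat\theta_j,\phi(s,a)\rangle\pm\beta\|\phi(s,a)\|_{V_j^{-1}},\quad j<k.$$

Call its half-length $\beta u_k(s,a)$. Let $\mathcal A_0(s)$ contain all actions. Obtain $\mathcal A_k(s)$ from $\mathcal A_{k-1}(s)$ by deleting each action whose interval lies strictly below that of another member. The teacher samples from $\mathcal A_k(s)$ with probabilities proportional to $u_k(s,a)^{L-1}$, or uniformly if all these weights vanish. Similar logarithmic powers appear in [17].

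**Theorem 3.** *Fix $\|\theta\|\le1$, and suppose that each student is faithful to its teacher with probability at least $1-\varepsilon$.*

*(a) With inflated Thompson sampling and batches of size at most $B$,*

$$\mathrm{Regret}(T,\theta)\lesssim\iota^{5/2}d\sqrt T+\iota\,dB.$$

*(b) With weighted elimination, there is a schedule, depending only on $K$ and $T$, with $M\lesssim\log(eK)\log\log T$ batches and*

$$\mathrm{Regret}(T,\theta)\lesssim\iota^2M\sqrt{dT}.$$

See Appendix D for the proof. For $B\le\sqrt T$, part (a) matches the bound of [3] for the undistilled algorithm up to logarithms. Part (b) is minimax optimal up to logarithms.

## 6 Generalization guarantees for concave imitation

We now implement Algorithm 1 for log-linear students in $\mathbb R^d$. After fixing the features, draw $N$ fresh contexts $S_i$ and simulate one action $\bar A_i\sim\bar\pi(\cdot\mid S_i)$ for each. Define

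$$\hat J(w)=\frac1{(1-\delta)N}\sum_{i=1}^Nz_{\pi_w}(S_i,\bar A_i)^{1-\delta}+\frac\lambda2\|w\|^2,\qquad\lambda=\frac{\varepsilon^2}{16\iota}.$$

**Theorem 4.** *There is a numerical constant $C$ such that the following holds for every teacher. If $N\ge CdT\iota$, then with probability at least $1-\varepsilon$, every $w$ satisfying*

$$\hat J(w)\le\hat J(0),\qquad\|\nabla\hat J(w)\|\le\varepsilon/2,\qquad\nabla^2\hat J(w)\succeq-(\varepsilon/2)I\tag{6}$$

*gives a policy $\pi_w$ that is faithful to the teacher. Such a point always exists and can be computed in time polynomial in $N,K,d,T$.*

See Appendix E for the proof. Theorem 4 supplies the faithfulness hypothesis of Theorems 2 and 3. Training uses only samples of the teacher's actions. The deployed policy stores $d$ weights and evaluates $K$ inner products per decision, as a greedy policy does.

## 7 Discussion

A distilled policy can retain the regret guarantee of Thompson sampling without approximating its action distribution. It suffices that the student's features represent the rewards and that the imitation loss be slightly concave in the log probability.

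Our results assume i.i.d. contexts and finitely many actions. We have not optimized the logarithmic factors or the training time, and we have not evaluated the loss empirically. It remains open whether comparably small students exist for nonlinear reward classes without a low-dimensional linear approximation.

## Appendix A. Proof of Proposition 1

**Part (a).** Use Example 1. Until a nonzero feature is played, the posterior equals the prior. The objective (3) is then even and strictly convex, so the student is uniform. With probability at least $\frac12$, no nonzero feature is played in the first $\min(T,\lfloor K/4\rfloor)$ rounds. Each of these rounds then costs $\frac12$.

**Part (b).** Let $p=1/(2\log_2T)\le\frac18$. Context $s_0$ has probability $1-p$, and contexts $s_+,s_-$ have probability $p/2$ each. Set

$$\phi(s,0)=0,\qquad\phi(s_0,1)=pe_1,\qquad\phi(s_\pm,1)=\tfrac12(-e_1\pm e_2).$$

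Let $\theta=(\frac14,\pm\frac12)$ with equal probability. Action $1$ earns $p/4$ in $s_0$. In $s_\pm$, it earns $\frac18$ if the signs agree and $-\frac38$ otherwise. Only action $1$ in $s_\pm$ is informative. Write $\sigma(x)=1/(1+e^{-x})$.

Suppose $\lambda\le p^2/24$. Before any informative observation, the teacher plays $1$ in $s_0$ and tosses a fair coin in $s_\pm$. The objective is coercive, strictly convex and even in $w_2$, so its minimizer has $w_2=0$. With $q=\sigma(-w_1/2)$, the first-order condition is

$$(1-p)\,p\,\sigma(-pw_1)=\tfrac p2\big(\tfrac12-q\big)+\lambda w_1.$$

If $pw_1\le\log2$, the left side is at least $7p/24$, while the right side is less than $p/4+p/24$. Hence $pw_1>\log2$, which gives $q\le2^{-1/(2p)}=1/T$.

For each $t$, the probability of no informative observation before round $t$ is therefore at least $1-Tpq\ge\frac78$. On that event, the conditional regret in round $t$ is at least $p(1-q)/16$. The total regret is $\Omega(pT)$.

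Suppose instead that $\lambda>p^2/24$. For any teacher, comparison with $w=0$ gives $\lambda\|w\|^2/2\le\log2$, so $p|w_1|\le6$. Context $s_0$ alone contributes regret at least $(1-p)(p/4)\sigma(-6)$ per round. $\diamond$

## Appendix B. Proof of the transfer results

### B.1 Proof of Theorem 1

Take $z=z_\pi$. Since $1\le z\le(KT)^2$, we have $e^{-1}\le z^{-\delta}\le1$. Comparison with the uniform policy gives

$$\mathbb E_{\bar\pi}z\le e\,\mathbb E_{\bar\pi}z^{1-\delta}\le e\,(\log eK)^{1-\delta}\le e\iota,$$

which proves (F3).

Fix $v$ and put $g=\langle v,\phi\rangle$. Let $\bar g(s)$ and $\nu(s)$ be the mean and variance of $g(s,\cdot)$ under $\pi(\cdot\mid s)$. Then

$$z_{\pi^{tv}}(s,a)=z(s,a)-tg(s,a)+\log\sum_{a'}\pi(a'\mid s)e^{tg(s,a')}.$$

Its first two derivatives at $t=0$ are $\bar g-g$ and $\nu$. The derivatives are uniformly bounded and $z_{\pi^{tv}}\ge1$, so we may differentiate (2) under the expectation. At $t=0$,

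$$J'=-\mathbb E_{\bar\pi}\big[z^{-\delta}(g-\bar g)\big],\qquad
J''=\mathbb E_{\bar\pi}\big[z^{-\delta}\nu\big]-\delta\,\mathbb E_{\bar\pi}\big[z^{-1-\delta}(g-\bar g)^2\big].$$

Let $m(s)=\max_ag(s,a)$. Both $m-\bar g$ and $m-g$ are nonnegative, and the former depends only on $s$. Therefore

$$e^{-1}\Delta_v(\pi)\le\mathbb E_{\bar\pi}\big[z^{-\delta}(m-\bar g)\big]
=\mathbb E_{\bar\pi}\big[z^{-\delta}(m-g)\big]-J'
\le\Delta_v(\bar\pi)+\varepsilon\|v\|.$$

This proves (F1).

The condition $J''\ge-\varepsilon\|v\|^2$ gives

$$\frac\delta e\,\mathbb E_{\bar\pi}\frac{(g-\bar g)^2}z\le\mathbb E\,\nu(S)+\varepsilon\|v\|^2.$$

Now use $g^2\le2(g-\bar g)^2+2\bar g^2$, $z\ge1$, and $\mathbb E[\nu+\bar g^2]=\mathbb E_\pi g^2$ to obtain

$$\mathbb E_{\bar\pi}\frac{g^2}z\le\frac{2e}\delta\big(\mathbb E_\pi g^2+\varepsilon\|v\|^2\big).$$

Since $2e/\delta=4e\iota\le11\iota$ and $v$ is arbitrary, (F2) follows. $\diamond$

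### B.2 Proof of Lemma 1

Let $G=\mathbb E_{\bar\pi}[\phi\phi^\top/z]$ and $\kappa=c\iota$. By (F3), the event $\{z>T\}$ has probability at most $\min(1,\kappa\varepsilon)\le\sqrt{\kappa\varepsilon}$ under $\bar\pi$. Cauchy–Schwarz on its complement gives, for $0\preceq Q\preceq I$,

$$\mathbb E_{\bar\pi}\|\phi\|_Q\le\sqrt{\kappa\varepsilon}+\sqrt{\kappa\operatorname{tr}(QG)}.\tag{7}$$

Together with (F2), this proves (5).

For (4), take $Q=(I+n\Sigma_\pi)^{-1}$. Since $n\varepsilon\le1$, (F2) implies $I+nG\preceq2\kappa Q^{-1}$. Hence

$$\operatorname{tr}(QG)\le\frac{2\kappa}n\operatorname{tr}\big[nG(I+nG)^{-1}\big]\le\frac{2\kappa D}n.$$

The last step uses $nG\preceq T\Sigma_{\bar\pi}$ and monotonicity of $X\mapsto\operatorname{tr}[X(I+X)^{-1}]$. Substituting into (7) proves (4). $\diamond$

## Appendix C. Proof of the Bayes regret bounds

### C.1 Pooling information across students

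We use the Bernstein form of [14, Theorem 3.4]. Let $Z$ be a sum of Hilbert-space martingale differences with norms at most $a$ and total conditional second moment at most $b^2$. Then

$$\mathbb P(\|Z\|\ge r)\le2\exp\left(-\frac{r^2}{2(b^2+ar/3)}\right).\tag{8}$$

Consider $n\le T$ consecutive rounds, indexed by $t=1,\dots,n$. Let $X_t=(S_t,A_t)$, let $\phi_{(t)}$ be the features in use, and put $\psi_t=\phi_{(t)}(X_t)$. Let $\mathbb E_t$ condition on $\theta$ and everything preceding round $t$, including the training of the current student. Then $\Sigma_t=\mathbb E_t[\psi_t\psi_t^\top]$ is that student's feature second moment. Define

$$Q_t=(\iota I+n\Sigma_t)^{-1},\qquad q_t(x)=\|\phi_{(t)}(x)\|_{Q_t}+\varepsilon,\qquad\bar q(x)=\frac1n\sum_tq_t(x).$$

**Lemma 2.** *Fix a context-action pair $x$. Conditionally on $\theta$, each bound below holds except with probability $O(e^{-\iota})$.*

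*(i) Under Assumption A(a), there is an estimate $\hat f(x)\in[-1,1]$, determined by the history and $\mathbb P_S$, such that*

$$|\hat f(x)-f_\theta(x)|\lesssim\eta+(\sqrt\iota+\eta\sqrt n)\,\bar q(x).$$

*(ii) If the features are fixed and $V=I+\sum_t\psi_t\psi_t^\top$, then $\|\phi(x)\|_{V^{-1}}\lesssim\sqrt\iota\,\bar q(x)$.*

The estimate is a weighted average of regularized inverse-propensity estimates, in the spirit of [5]. It is used only in the analysis.

**Proof.** Suppress $x$ from $q_t$, and set

$$y_t=Q_t\phi_{(t)}(x)/q_t,\qquad\alpha_t=\langle y_t,\psi_t\rangle,\qquad h=\frac1n\sum_t\frac1{q_t}.$$

The harmonic mean is at most the arithmetic mean, so $1/h\le\bar q(x)$. Also $\iota\|y_t\|^2+n\langle y_t,\Sigma_ty_t\rangle\le1$, which gives

$$|\alpha_t|\le\|y_t\|\le\iota^{-1/2},\qquad\mathbb E_t\alpha_t^2\le1/n.$$

By the definition of $y_t$,

$$\frac{\phi_{(t)}(x)}{nq_t}=\frac\iota n\,y_t+\mathbb E_t[\alpha_t\psi_t].\tag{9}$$

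Apply (8) with $a=2\iota^{-1/2}$, $b=1$ and $r=3\sqrt\iota$. It shows that

$$\Big\|\sum_t(Y_t-\mathbb E_tY_t)\Big\|\le3\sqrt\iota\tag{10}$$

except with probability $2e^{-\iota}$, for each of the following choices: $Y_t=\sqrt\iota\,\alpha_t^2$; $Y_t=\alpha_tf_\theta(X_t)$ in case (i); and $Y_t=\alpha_t\psi_t$ in case (ii). The first choice yields $\sum_t\alpha_t^2\le4$.

*Part (i).* Take the inner product of (9) with the vector $v_k$ for the batch containing $t$. This gives

$$\left|\frac{f_\theta(x)}{nq_t}-\mathbb E_t[\alpha_tf_\theta(X_t)]\right|\le\frac\eta{nq_t}+\frac{\sqrt\iota}n+\frac\eta{\sqrt n}.$$

The processes $\exp\big(\pm\sqrt\iota\sum\alpha_t\xi_t-\frac\iota2\sum\alpha_t^2\big)$ are supermartingales. By Markov's inequality and $\sum\alpha_t^2\le4$, we have $|\sum\alpha_t\xi_t|\le3\sqrt\iota$ outside a further event of probability $2e^{-\iota}$. Summing the preceding display and using (10),

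$$\Big|hf_\theta(x)-\sum_t\alpha_tR_t\Big|\le\eta h+7\sqrt\iota+\eta\sqrt n.$$

Take $\hat f(x)$ to be $h^{-1}\sum_t\alpha_tR_t$, clipped to $[-1,1]$.

*Part (ii).* By (9) and (10), $h\phi(x)=\sum_t\alpha_t\psi_t+r$ with $\|r\|\le4\sqrt\iota$. For every $u$, Cauchy–Schwarz gives

$$h\langle\phi(x),u\rangle\le\Big(\sum_t\alpha_t^2+\|r\|^2\Big)^{1/2}\|u\|_V\lesssim\sqrt\iota\,\|u\|_V.$$

Take the supremum over $\|u\|_V\le1$. $\diamond$

### C.2 Proof of Theorem 2

Write $f=f_\theta$. Under either part of Assumption A, $\mathbb E\max_af(S,a)^2\lesssim\iota$. The first batch therefore costs $O(\sqrt\iota\,n_1)$. By Cauchy–Schwarz, the event that $\pi_k$ is not faithful contributes $O(\sqrt{\iota\varepsilon})$ to $\mathbb E\Delta_f(\pi_k)$.

**Step 1: from student to teacher.** We claim that

$$\mathbb E\Delta_f(\pi_k)\lesssim\mathbb E\Delta_f(\bar\pi_k)+\eta+\sqrt{\iota\varepsilon}.\tag{11}$$

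In case (a), this follows from (F1) and $|\Delta_f-\Delta_{v_k}|\le2\eta$.

In case (b), write $f=\sum_j\theta_j\langle e_j,\phi\rangle$, with an orthonormal basis $(e_j)$ and independent standard normal coefficients. Their posterior covariance is $\bar V_k^{-1}$, where $\bar V_k=I+\sum_{t\le T_{k-1}}\psi_t\psi_t^\top$. By the law of total variance, their posterior mean $\mu_k$ satisfies

$$\mathbb E\|\mu_k\|^2=\mathbb E\operatorname{tr}(I-\bar V_k^{-1})\le T.$$

For any $\mathcal F_k$-measurable policy $\pi$,

$$\mathbb E[\Delta_f(\pi)\mid\mathcal F_k]=\zeta_k+\Delta_{\mu_k}(\pi).$$

Here $\zeta_k$ does not depend on $\pi$, and it is nonnegative by Jensen's inequality. Applying (F1) with $v=\mu_k$ and using $\varepsilon\,\mathbb E\|\mu_k\|\le\sqrt\varepsilon$ proves (11).

**Step 2: coverage of the optimal action.** Fix $k\ge2$ and use the notation of Section C.1 for the first $n=T_{k-1}$ rounds. Let $S$ be a fresh context and $X^\star=(S,a^\star(S))$.

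If round $t$ belongs to batch $j$, then $q_t$ is $\mathcal F_j$-measurable. Given $\mathcal F_j$, the pair $X^\star$ has law $\mathbb P_S\otimes\bar\pi_j$. Apply (4) when $\pi_j$ is faithful, and use $q_t\le2$ otherwise. This gives $\mathbb E\,q_t(X^\star)\lesssim\iota\sqrt{D/n}$, and hence

$$\mathbb E\,\bar q(X^\star)\lesssim\iota\sqrt{D/n}.\tag{12}$$

**Step 3: the teacher's regret.** Draw $\bar A\sim\bar\pi_k(\cdot\mid S)$ and set $\bar X=(S,\bar A)$. Given $\mathcal F_k$, the pairs $\bar X$ and $X^\star$ have the same law. By a union bound, the relevant part of Lemma 2 holds at all $K$ pairs $(S,a)$ except with probability $O(\varepsilon)$.

In case (a), $\hat f$ and $\bar q$ are $\mathcal F_k$-measurable. Therefore

$$\begin{aligned}
\mathbb E\Delta_f(\bar\pi_k)&=\mathbb E(f-\hat f)(X^\star)+\mathbb E(\hat f-f)(\bar X)\\
&\lesssim\eta+(\sqrt\iota+\eta\sqrt n)\,\mathbb E\,\bar q(X^\star)+\varepsilon\\
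&\lesssim\iota^{3/2}\sqrt{D/n}+\eta\iota\sqrt D.
\end{aligned}$$

In case (b), let $Y=f-\langle\mu_k,\phi\rangle$. Given $\mathcal F_k$, the variable $Y(x)$ is centered normal with standard deviation $\sigma(x)=\|\phi(x)\|_{\bar V_k^{-1}}\le1$. Thus $\mathbb EY(\bar X)=0$ and $\mathbb E\big(Y(x)-\sqrt{2\iota}\,\sigma(x)\big)_+\le e^{-\iota}$. Summing the latter bound over actions gives

$$\mathbb E\Delta_f(\bar\pi_k)=\mathbb EY(X^\star)\le\sqrt{2\iota}\,\mathbb E\sigma(X^\star)+Ke^{-\iota}\lesssim\iota^2\sqrt{D/n},$$

where the last step uses Lemma 2(ii) and (12).

Substitute these bounds into (11), multiply by $n_k$, and sum over $k$. $\diamond$

### C.3 Proof of Corollary 1

For constant batches, $\sum_{k\ge2}n_k/\sqrt{T_{k-1}}\le2\sqrt T$.

For part (b), we use the standard grid [6, 12]. Let $\tau=T^{1/(2-2^{1-M})}$ and $n_k=\lceil\tau^{2-2^{1-k}}\rceil$, truncating the schedule after $T$ rounds. There are at most $M$ batches, $n_1\le2\tau$, and $n_k/\sqrt{n_{k-1}}\le2\tau$.

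For part (c), if $2^M\ge\log_2T$, then $\tau=\sqrt T\cdot T^{1/(2(2^M-1))}\le2\sqrt T$.

Finally, draw i.i.d. features $\psi_t$ with second moment $\Sigma$, and let $W_t=I+\sum_{i\le t}\psi_i\psi_i^\top$. Operator convexity of the inverse gives $\mathbb EW_{t-1}^{-1}\succeq(I+T\Sigma)^{-1}$. Since $x\le2\log(1+x)$ on $[0,1]$,

$$\operatorname{tr}\big[T\Sigma(I+T\Sigma)^{-1}\big]\le\sum_{t=1}^T\mathbb E\|\psi_t\|^2_{W_{t-1}^{-1}}\le2\,\mathbb E\log\det W_T\le4\gamma_T.\qquad\diamond$$

## Appendix D. Proof of Theorem 3

By (F1), a faithful student's regret is at most a constant times its teacher's, plus $O(\varepsilon)$. Unfaithful students contribute $O(1)$ to the total expected regret.

### D.1 Inflated Thompson sampling

By [1, Theorem 2], for any adaptive data collection rule, with probability at least $1-\varepsilon$ we have $\|\bar\theta_k-\theta\|_{\bar V_k}\le b$ for all $k$. We bound the teacher's regret at such a history using the saturation argument of [3].

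Fix a context. Let $\Delta_a$ be the gap of action $a$, let $u_a=\|\phi(s,a)\|_{\bar V_k^{-1}}$, and put $g=b\big(1+\sqrt{2\log(4KT)}\big)\lesssim\iota\sqrt d$. Let $\tilde\theta$ be the teacher's draw and $\bar A$ its action. Consider the events

$$E=\{|\langle\tilde\theta-\theta,\phi(s,a)\rangle|\le gu_a\text{ for all }a\},\qquad
O=\{\langle\tilde\theta-\theta,\phi(s,a^\star)\rangle\ge0\}.$$

Gaussian tail bounds give $\mathbb P(E^c)\le\varepsilon/2$ and $\mathbb P(O)\ge0.158$. Hence $\mathbb P(E\cap O)\ge\frac18$.

Let $a^\circ$ minimize $u_a$ over $\{a:\Delta_a\le gu_a\}$, a set that contains $a^\star$. On $E\cap O$, the action $\bar A$ belongs to this set, so $u_{a^\circ}\le8\,\mathbb Eu_{\bar A}$. On $E$, we have $\Delta_{\bar A}\le2gu_{a^\circ}+gu_{\bar A}$. Thus $\mathbb E\Delta_{\bar A}\le17g\,\mathbb Eu_{\bar A}+\varepsilon$.

Set $y_k=n_k\operatorname{tr}(\bar V_k^{-1}\Sigma_{\pi_k})$. Averaging over contexts and applying (F1) and (5), a faithful student satisfies

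$$\Delta_\theta(\pi_k)\lesssim\iota^2\sqrt d\,\sqrt{y_k/n_k+d\varepsilon}.\tag{13}$$

For $t$ in batch $k$, let $Z_t=\|\phi(S_t,A_t)\|^2_{\bar V_k^{-1}}\in[0,1]$. Given $\mathcal F_k$, these variables are independent and their means sum to $y_k$. Moreover,

$$\log\frac{\det\bar V_{k+1}}{\det\bar V_k}\ge\log\Big(1+\sum_tZ_t\Big)\ge(\log2)\Big(1-\prod_t(1-Z_t)\Big).$$

The conditional mean of the right side is at least $(\log2)(1-e^{-y_k})$. Telescoping gives $\mathbb E\sum_k\min(1,y_k)\lesssim d\iota$.

Batches with $y_k>1$ therefore cost $O(Bd\iota)$. For the others, Cauchy–Schwarz gives

$$\mathbb E\sum_{k:\,y_k\le1}\sqrt{n_ky_k}\lesssim\sqrt{Td\iota}.$$

Multiplying (13) by $n_k$ and summing proves part (a).

### D.2 Weighted elimination

Within a batch, the contexts and actions are independent of that batch's noise. Given the design, the ridge prediction error at $\phi$ is a bias of size at most $\|\phi\|_{V_j^{-1}}$ plus a sub-Gaussian variable with that scale. Hence, at a fresh context $S$, all intervals are valid except with probability $\varepsilon$.

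When they are valid, the optimal action survives, and every action in $\mathcal A_k(S)$ has gap at most $4\beta m_k(S)$, where

$$m_k(s)=\Big(\sum_{a\in\mathcal A_k(s)}u_k(s,a)^L\Big)^{1/L}.$$

Consequently,

$$\mathrm{Regret}(T,\theta)\lesssim1+\sqrt\iota\sum_kn_k\,\mathbb E\,m_k(S).\tag{14}$$

Let $\omega_k(s)=\sum_a\bar\pi_k(a\mid s)\|\phi(s,a)\|_{V_k^{-1}}$. Apply Lemma 2(ii) to batch $k$ alone, conditionally on $\mathcal F_k$, and then apply (4). Since widths are at most one on the exceptional events, we obtain

$$e\,\mathbb E\,\omega_k(S)\le\Gamma/\sqrt{n_k},\qquad\Gamma=C\iota^{3/2}\sqrt d\ge e.$$

The surviving sets decrease, and $u_{k+1}=\min(u_k,\|\phi\|_{V_k^{-1}})$. Hölder's inequality and $K^{1/L}\le e$ give

$$m_{k+1}^L\le\sum_{a\in\mathcal A_k}u_k^{L-1}\|\phi\|_{V_k^{-1}}=\omega_k\sum_{a\in\mathcal A_k}u_k^{L-1}\le e\,\omega_k\,m_k^{L-1}.$$

A second application of Hölder's inequality yields

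$$\mathbb E\,m_{k+1}\le\big(\Gamma/\sqrt{n_k}\big)^{1/L}(\mathbb E\,m_k)^{1-1/L}.$$

Let $\rho=1-1/(2L)$ and $n_k=\lceil T^{1-\rho^{k-1}/2}\rceil$, truncating after $T$ rounds. Since $m_1\le e$, induction gives

$$\mathbb E\,m_k\le\Gamma\,T^{-1/2+\rho^{k-1}/2}.$$

The induction never uses the data of the truncated batch. Each summand in (14) is therefore at most $2\Gamma\sqrt T$. Finally, the untruncated size is at least $T/e$ once $\rho^{k-1}\log T\le2$, so $M\lesssim L\log\log T$. $\diamond$

## Appendix E. Proof of Theorem 4

**Empirical stationarity.** Since $\hat J(0)\le2\iota$, any point satisfying (6) has $\|w\|\le8\iota T$. Consequently,

$$\lambda\|w\|\le\varepsilon/2,\qquad\lambda\le\varepsilon/2,\qquad z_{\pi_w}\le\log(eK)+2\|w\|\le17\iota T\le(KT)^2.$$

Removing the ridge term from (6) shows that $\pi_w$ is stationary for the empirical distribution of $(S_i,\bar A_i)$. By Theorem 1, (F1)–(F3) hold under that distribution with $z=z_{\pi_w}$.

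**Passing to the population.** For $\|w\|\le8\iota T$ and $\|v\|\le1$, put $g=\langle v,\phi\rangle$ and define the following functions of $(s,a)$:

$$h_1=\varepsilon\min(z_{\pi_w},T),\qquad h_2=\tfrac12\Big(\max_{a'}g(s,a')-g(s,a)\Big),\qquad h_3=\sum_{a'}\pi_w(a'\mid s)\,h_2(s,a'),$$

$$h_4=g^2/z_{\pi_w},\qquad h_5=\sum_{a'}\pi_w(a'\mid s)\,g(s,a')^2.$$

All five take values in $[0,1]$. They are $O(1)$-Lipschitz in $(w,v)$, because $z_{\pi_w}\ge1$ and $\|\nabla_w\log\pi_w\|\le2$.

Write $\hat{\mathbb E}$ for the empirical mean. For a fixed $[0,1]$-valued function $h$, Chernoff's bound gives

$$\mathbb E_{\bar\pi}h\le2\hat{\mathbb E}h+\varepsilon,\qquad\hat{\mathbb E}h\le2\mathbb E_{\bar\pi}h+\varepsilon$$

except with probability $2e^{-N\varepsilon/2}$. The parameter set has an $\varepsilon$-net of log-cardinality $O(d\iota)$. Thus, if $N\ge CdT\iota$, then with probability at least $1-\varepsilon$ both inequalities hold for all five families and all parameters, with $O(\varepsilon)$ in place of $\varepsilon$.

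On this event, every solution of (6) and every unit vector $v$ satisfy

$$\begin{aligned}
\mathbb E_{\bar\pi}h_3&\lesssim\hat{\mathbb E}h_3+\varepsilon\lesssim\hat{\mathbb E}h_2+\varepsilon\lesssim\mathbb E_{\bar\pi}h_2+\varepsilon,\\
\mathbb E_{\bar\pi}h_4&\lesssim\hat{\mathbb E}h_4+\varepsilon\lesssim\iota(\hat{\mathbb E}h_5+\varepsilon)\lesssim\iota(\mathbb E_{\bar\pi}h_5+\varepsilon),\\
\mathbb E_{\bar\pi}h_1&\lesssim\hat{\mathbb E}h_1+\varepsilon\lesssim\iota\varepsilon.
\end{aligned}$$

By homogeneity in $v$, these are (F1), (F2) and (F3).

**Computation.** The derivatives of $z_{\pi_w}$ of orders one to three are bounded by numerical constants, and $z_{\pi_w}\ge1$. Hence $\hat J$ has an $O(1)$-Lipschitz Hessian.

For such a function, the cubic-regularized Newton method decreases the objective at every step. Within $O\big((\hat J(0)-\inf\hat J)\,r^{-3}\big)$ steps from zero, it reaches a point with gradient norm at most $r^2$ and Hessian at least $-rI$ [11, Theorem 1]. Taking $r=\varepsilon/2$ gives (6) within $O(\iota T^3)$ steps, each of polynomial cost. $\diamond$
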